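# On Universal Simulation of Markov Random Fields: An Area Law and a Critical Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times m$ training image is drawn from an unknown stationary nearest-neighbor Markov random field on $\mathbb Z^2$, with $q$ letters and positive conditional probabilities. A simulator with unlimited random bits must produce an $n\times n$ image that has exactly the law of the field. We study the least possible mutual information between the two images. For Markov chains, this price of universality is at most logarithmic, and its leading term is set by the number of parameters. We show that both statements fail in the plane.

When $n=m$, the price is of order $n$ for every source in the class. For $q\ge3$, it equals the entropy of the border of the image within $O(\log n)$. When the source is weakly mixing and both $n$ and $m-n$ grow faster than $\log m$, the price falls to $\frac d2\log\frac{m^2}{m^2-n^2}+o(1)$, where $d$ is the number of parameters. For the symmetric zero-field Ising ferromagnet, with $\log m\ll n\ll m/\log m$, the price is of order $(n/m)^2$ above the critical temperature, is of order $(n/m)^{1/4}$ at that temperature, and tends to one bit below it.

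A single source-independent simulator attains all these values. An exact scheme that runs in nearly linear time comes within $O(\log m)$ bits of it under a strong mixing condition.

**Index Terms:** Universal simulation, Markov random fields, texture synthesis, mutual information, method of types, Ising model.

## 1 Introduction

Texture synthesis is the task of producing, from one sample of a texture, a new image that obeys the same statistical law without repeating the sample. Its standard probabilistic model is a stationary Markov random field with unknown parameters. Practical algorithms tend to copy parts of their input, and it is natural to ask how much dependence on the input is unavoidable.

Merhav and Weinberger [18], who took texture as a motivating application, gave this question a precise form. They required the output to have exactly the law of the source, and minimized its mutual information with the training data. For the classes of memoryless and finite-state sources with $d$ free parameters, input length $m$, output length $n$, and enough random bits, the minimum is about $\frac d2\log n$ when $n=m$. It is about $\frac d2\log\frac m{m-n}$ when $m-n$ is large. Later work treated delay constraints [17], fidelity criteria [19], and unknown Markov order [16], all in one dimension.

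For random fields, Levina and Bickel [15] proved consistency of resampling schemes modeled on the algorithm of Efros and Leung [10]. Zhu, Liu and Wu [23] proposed to sample uniformly among images with given statistics, and types of Markov fields were counted in [1]. More recently, Bi et al. [3] and Risteski and Vuong [20] found statistical and computational obstacles to novelty in generation from independent samples. These works do not determine the mutual information needed to simulate a field exactly.

In this paper, the source belongs to the class $\mathcal P$ of stationary nearest-neighbor fields on $\mathbb Z^2$ with $q$ letters and positive conditional probabilities. Given an $m\times m$ image $X$, we wish to generate an $n\times n$ image $Y$, $n\le m$, under the three conditions of [18]:

**C1.** The channel from $X$ to $Y$ does not depend on the source.

**C2.** For every source in $\mathcal P$, the law of $Y$ is exactly that of an $n\times n$ window of the source.

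**C3.** Subject to C1 and C2, $I(X;Y)$ is minimal.

We place no limit on the number of random bits, and denote the minimum by $I_{\min}$.

Our first result is an area law, meaning a price proportional to the boundary of the image. If $n=m$, then $I_{\min}=\Theta(n)$ for every source, although the class has finitely many parameters. For $q\ge3$, the output must reveal the entire border of the input, apart from $O(\log n)$ bits, even when the true source is white noise. The cause is the unobserved part of the field. Summing over it makes the probability of an image depend on the autocorrelations of its sides at all lags, and these nearly determine the sides.

The second result shows that a thin margin removes this cost for weakly mixing sources. If $n$ and $m-n$ grow faster than $\log m$, the formula of [18] holds with areas in place of lengths. The converse needs a different proof, because stationarity creates linear relations among the probabilities of the type classes, and the converse in [18] assumes that there are none.

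The third result shows that the price detects a phase transition. For the symmetric zero-field Ising ferromagnet and $\log m\ll n\ll m/\log m$, it is of order $(n/m)^2$, $(n/m)^{1/4}$ and $1$ at high, critical and low temperature, respectively. The critical lower bound holds for all $n\le m$. Thus, to keep the price below $\delta$ at the critical point, the training image must exceed the output in area by a factor of at least $c\delta^{-8}$, where parameter counting would predict $\delta^{-1}$.

Some cases remain open. We do not determine the price for positive margins $m-n=O(\log m)$, the constant of the area law for $q=2$, or the order of the critical price when $m/n$ is bounded.

Section 2 defines the class and the simulator. Section 3 proves the area law, and Section 4 treats $n<m$, first under weak mixing and then for the Ising model. Section 5 gives an efficient scheme. Two lemmas are proved in the appendices.

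## 2 Notation, Preliminaries, and Problem Formulation

The alphabet is $\mathcal A=\{0,\ldots,q-1\}$, $q\ge2$. The random field is $\sigma=\{\sigma_v\}_{v\in\mathbb Z^2}$, and $\sigma_V$ is its restriction to $V$. Configurations on translates of a set are identified. Let $\Lambda_n=\{1,\ldots,n\}^2$ and $B_r=\{-r,\ldots,r\}^2$, and measure distances in the maximum norm. The *frame* $\partial Q$ of a square $Q$ is its outermost ring of sites, and the other sites form its *interior*. The sites within distance $t$ of $Q$ form the square $Q^{+t}$.

Logarithms are to base 2, $h_2$ is the binary entropy function, and $\|\cdot\|$ is total variation distance. Positive constants $c,C$ may change from line to line. They may depend on the source, unless stated otherwise, but never on $n$ or $m$.

A *pattern* is a nonzero letter at a site, or an ordered pair of nonzero letters on a horizontal or vertical edge. There are
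$$d=(q-1)+2(q-1)^2$$
patterns. Let $\tau_v\in\{0,1\}^d$ indicate the patterns at $v$ and on the edges going right and up from $v$. The *type* $T_Q\in\mathbb Z^d$ counts the patterns contained in $Q$. For $\theta\in\mathbb R^d$ and a configuration $\eta$ on $\partial Q$, let
$$\mu_Q^\eta(x)\ \propto\ e^{\langle\theta,T_Q(x)\rangle}\,\mathbf 1\{x_{\partial Q}=\eta\}.\tag{1}$$
A stationary law $\mu$ belongs to $\mathcal P$ if, for some $\theta$ and every $Q$, (1) is the conditional law of $\sigma_Q$ given the sites outside the interior of $Q$.

Every translation-invariant assignment of positive weights to sites and edges can be written in this form. Every $\theta$ has at least one such law [11, Ch. 6]. Since single-site conditional probabilities are bounded away from zero,
$$H(\sigma_V\mid\sigma_{V^c})\ge c|V|\quad\text{for every finite }V.\tag{2}$$

In Subsection 4.1 we use the following weak mixing assumption.

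**A1.** *For every square $Q$ of side $s$ and every $t\ge1$, the marginals on $Q$ of any two laws $\mu^\eta_{Q^{+t}}$ and $\mu^{\eta'}_{Q^{+t}}$ are within $Cs^2e^{-ct}$ in total variation.*

It holds for all small $\theta$. It also holds for the Ising ferromagnet, except in zero field at or below the critical temperature [21]. Suppose that $|f|,|g|\le1$, that $f$ depends on $\sigma_Q$, and that $g$ depends on sites outside the interior of $Q^{+t}$. Conditioning on those sites shows that A1 implies
$$|\boldsymbol Ef-\mu(f)|+|\operatorname{Cov}(f,g)|\le Cs^2e^{-ct},\tag{3}$$
both under $\mu$ and under any $\mu_R^\eta$ with $R\supseteq Q^{+t}$.

We need two standard entropy bounds. If $Q$ has side $n$ and the conditional law of $\sigma_Q$ given $Z$ is, on average, within $\delta\le1/2$ of its marginal, then
$$I(Z;\sigma_Q)\le\delta n^2\log q+h_2(\delta).\tag{4}$$
If $U$ is $\mathbb Z^d$-valued and $\hat U$ is a function of $Z$, then the Gaussian maximum entropy bound gives
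$$H(U\mid Z)\le\tfrac12\log\det\Big(2\pi e\big[\operatorname{Cov}(U-\hat U)+\tfrac1{12}\mathrm{Id}\big]\Big).\tag{5}$$

The training image is $X=\sigma_{\Lambda_m}$. Let $F$ be its configuration on the frame and $T$ its type, so that $H(T)\le d\log(m^2+1)$. A channel $W(y|x)$ is *exact* if it satisfies C2. For $\mu\in\mathcal P$, $I_{\min}$ is the minimum of $I(X;Y)$ under $\mu$ over all exact channels. Our lower bounds therefore apply even to exact channels that are tuned to $\mu$.

**The simulator $W^*$.** First fix $n\times n$ windows $Q_1,\ldots,Q_L$ in $\Lambda_m$.

- If $m<17n$, take $L=1$ and place $Q_1$ as centrally as possible.
- Otherwise, take $L=\lfloor m/(17n)\rfloor^2$ disjoint *cells* $v_i+B_{8n}\subseteq\Lambda_m$, with centers on a square grid of spacing $17n$, and let $Q_i=v_i+\Lambda_n$.

Given $X$, draw $\tilde X$ uniformly among the images with the same $F$ and $T$. Output $Y=\tilde X_{Q_J}$, where $J$ is independent and uniform on $\{1,\ldots,L\}$.

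By (1), $\tilde X$ has the law of $X$ under every source, so stationarity makes $W^*$ exact. Its mutual information is
$$I^*=I(F,T;\sigma_{Q_J})\le\max_iI(F,T;\sigma_{Q_i}).\tag{6}$$
When $m\ge17n$, let $G$ be the part of $X$ outside the interiors of the cells. It includes $F$, and the windows are independent given $G$. Hence
$$\begin{aligned}I^*&\le I(G;\sigma_{Q_J})+\frac1L\sum_iI(T;\sigma_{Q_i}\mid G)\\&\le I(G;\sigma_{Q_J})+\frac1L\,I(T;\sigma_{Q_1},\ldots,\sigma_{Q_L}\mid G).\end{aligned}\tag{7}$$

## 3 The Case $n=m$

### 3.1 Main Theorem for the Case $n=m$

Here $W^*$ leaves the frame untouched. The following theorem shows that a cost of this order is unavoidable. It makes no mixing assumption.

**Theorem 1** *Let $n=m\ge4$ and $\mu\in\mathcal P$.*

*(a) If $q\ge3$, then, with $C$ depending only on $q$,*
$$H(F)-C\log n\le I_{\min}\le I^*\le H(F)+C\log n.$$

*(b) For every $q\ge2$, both $I_{\min}$ and $I^*$ are $\Theta(n)$.*

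*Comment:* For i.i.d. uniform pixels and $q\ge3$, the price is $4n\log q+O(\log n)$. The proof uses exactness only for $\theta$ in an arbitrarily small neighborhood of $0$, so restricting the class to very weak interactions does not help.

Call two images *equivalent* if they have the same probability under every source in $\mathcal P$, and let $[x]$ be the class of $x$. This is the definition of a type class in [18]. The theorem rests on the following lemma.

**Lemma 1** *(a) If $q\ge3$, the images in one class have at most $n^C$ different frames, where $C$ depends only on $q$.*

*(b) If $q=2$, two equivalent images that agree outside $S=\{(i,n):2\le i\le n/2\}$ are equal.*

*Proof of Theorem 1.* We first show that an exact channel preserves the class. This is the classical equality case of data processing. Let $X$ be uniform, which is the source $\theta=0$. Then $Y$ is uniform too, and for every $\nu\in\mathcal P$,
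$$\boldsymbol E\{\nu(X)\mid Y=y\}=\sum_x\nu(x)W(y|x)=\nu(y).$$
Therefore $\boldsymbol E(\nu(X)-\nu(Y))^2=\boldsymbol E\nu(X)^2-\boldsymbol E\nu(Y)^2=0$. So $W(y|x)>0$ implies $[x]=[y]$, and under any source
$$I(X;Y)\ge H([X]).$$

For $q\ge3$, Lemma 1(a) gives $H([X])\ge H(F)-H(F\mid[X])\ge H(F)-C\log n$. Also $H(F)\ge cn$ by (2). For $q=2$, Lemma 1(b) and (2) give
$$H([X])\ge H(X_S\mid X_{\Lambda_n\setminus S})\ge cn.$$
Finally, $I^*=H(F,T)\le H(F)+d\log(n^2+1)$ and $H(F)\le4n\log q$. □

### 3.2 Recovering the Frame

*Proof of Lemma 1.* Let $f$ and $g$ be functions on $\mathcal A$ with mean zero under the uniform law, and let $g$ have variance one. Give a horizontal edge with letters $a,a'$ the weight $1+\lambda g(a)g(a')$. Give a vertical edge $e$, with lower letter $a$ and upper letter $a'$, the weight $1+\epsilon b_e$, where $b_e=f(a)g(a')$.

Consider these weights on a large square $V\supset\Lambda_n$ with free boundary. By the high-temperature cluster expansion [11, Ch. 5], the probability $\mu^V_{\lambda,\epsilon}(x)$ of an image $x$ on $\Lambda_n$ is analytic in a complex neighborhood of $(\lambda,\epsilon)=(0,0)$, and converges there uniformly as $V\uparrow\mathbb Z^2$. For real parameters, the limit is a source in $\mathcal P$. We may thus compute Taylor coefficients in $V$ and pass to the limit.

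When $\epsilon=0$, the rows are independent stationary reversible Markov chains with transition matrix $P(a,a')=[1+\lambda g(a)g(a')]/q$. Let $\boldsymbol E_0$ denote expectation under this law. Since $Pg=\lambda g$, the values of $g$ at distance $k$ in a row have correlation $\lambda^k$. With $e$ ranging over vertical edges,
$$\mu^V_{\lambda,\epsilon}(x)\ \propto\ \mu^V_{\lambda,0}(x)\prod_{e\subset\Lambda_n}(1+\epsilon b_e)\cdot\boldsymbol E_0\Big\{\prod_{e\not\subset\Lambda_n}(1+\epsilon b_e)\ \Big|\ x\Big\}.$$
Up to a term that does not depend on $x$, the coefficient of $\epsilon^2$ in $\ln\mu^V_{\lambda,\epsilon}(x)$ is
$$-\frac12\sum_{e\subset\Lambda_n}b_e^2-\frac12\Big(\sum_{e\not\subset\Lambda_n}\boldsymbol E_0\{b_e\mid x\}\Big)^2+\sum_{\{e,e'\}}\boldsymbol E_0\{b_eb_{e'}\mid x\}.\tag{8}$$
The last sum is over unordered pairs of distinct vertical edges not contained in $\Lambda_n$. The first sum does not depend on $\lambda$. Each expectation factors over rows, since the rows remain independent given $x$.

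*Part (a).* Fix a letter $a$ and let $f=q\mathbf 1_a-1$. Take $g$ proportional to $\mathbf 1_{a'}-\mathbf 1_{a''}$, where $a,a',a''$ are distinct. Then $f$ is orthogonal to $g$, so $Pf=0$.

Consider one expectation in (8), and the lowest row that its edges touch. Only factors $f$ occur in this row. If one of them lies outside $\Lambda_n$, choose an outermost such factor and condition on the part of the row that contains the other factor and the observed sites. Since $Pf=0$, the expectation vanishes.

In the remaining cases, the lowest row is the top row of $\Lambda_n$. If just one edge starts in it, the highest row touched contains a single factor $g$ and no observed site, so the expectation again vanishes. What survives are the pairs of edges that both start on the top side of $\Lambda_n$. Writing $f_i=f(x_{i,n})$, their contribution is
$$\sum_{k=1}^{n-1}\lambda^k\sum_{i=1}^{n-k}f_if_{i+k}.$$
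Hence $[x]$ determines the autocorrelation of $(f_1,\ldots,f_n)$ at every positive lag. At lag zero there are at most $n+1$ possible values.

We count the sequences with a given autocorrelation by the method used for homometric sets in [14]. Let $A(z)=\sum_if_iz^{i-1}$, and let $p^*(z)=z^{\deg p}p(1/z)$. The $f_i$ are nonzero integers, so the autocorrelation determines $AA^*\in\mathbb Z[z]$.

An irreducible factor with $p^*=\pm p$ has its multiplicity in $A$ determined by $AA^*$. For any other factor, the sum of the multiplicities of $p$ and $p^*$ is determined. So there are at most $2^{1+N}$ choices of $A$, where $N$ counts its factors of the second kind, with multiplicity.

By Smyth's theorem [22], an irreducible integer polynomial with $p(0)\ne0$ and $p^*\ne\pm p$ has Mahler measure at least $1.32$. Mahler measure is multiplicative, is at least 1 for nonzero integer polynomials, and is at most the Euclidean norm of the coefficients. Thus $1.32^N\le q\sqrt n$, and $2^{1+N}\le2(q\sqrt n)^3$.

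Given $[x]$, there are therefore at most $2(n+1)(q\sqrt n)^3$ possibilities for the positions of $a$ on the top side. The class $\mathcal P$ is invariant under rotations, so the same holds for each side and each letter. This proves (a).

*Part (b).* Write the letters as $\pm1$ and take $f(a)=g(a)=a$. Let $s_1,\ldots,s_n$ be the top side of $x$, and call an edge *upper* if it joins rows $n$ and $n+1$.

The first sum in (8) is now constant. Expectations with no upper edge do not depend on $x_S$. Those with exactly one upper edge vanish, because their highest row contains a single unobserved spin and no observed site. Two upper edges in columns $i<j$ contribute $\lambda^{j-i}\boldsymbol E_0\{\sigma_{i,n}\sigma_{j,n}\mid x\}$. If both columns miss $\Lambda_n$, this does not depend on $x_S$.

For $l\ge1$, we have $\boldsymbol E_0\{\sigma_{n+l,n}\mid x\}=\lambda^ls_n$, and similarly on the left. Hence, in the limit, the dependence of (8) on $x_S$ is given by
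$$U(\lambda)=\sum_{i<j}s_is_j\lambda^{j-i}+\frac{\lambda^2}{1-\lambda^2}\sum_{i=1}^ns_i\big(s_1\lambda^{i-1}+s_n\lambda^{n-i}\big).$$
For $2\le i\le n/2$ and $k=n-i+1$, the coefficient of $\lambda^k$ in $(1-\lambda^2)U(\lambda)$ is
$$\sum_{j=1}^{i-1}s_js_{j+k}-\sum_{j=2}^is_js_{j+k-2}.\tag{9}$$
The second factor of each product has index greater than $n/2$. Suppose that two images agree outside $S$ and first differ at $(i,n)$. Then all terms of (9) agree except $s_is_{n-1}$, which changes sign. So the images are not equivalent. □

## 4 The Case $n<m$

### 4.1 Weakly Mixing Sources

**Theorem 2** *Let $\mu\in\mathcal P$ satisfy A1, and let $\min\{n,m-n\}/\log m\to\infty$.*

*(a) Both $I_{\min}$ and $I^*$ are equal to*
$$\frac d2\log\frac{m^2}{m^2-n^2}+o(1).$$

*(b) If also $m\ge17n$, then $I^*=O((n/m)^2)$.*

*Comment:* Discarding a margin of $\log^2n$ pixels thus lowers the price from order $n$ to order $\log n$. A margin proportional to $n$ makes it bounded.

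The following lemma is proved in Appendix A.

**Lemma 2** *Let $\mu\in\mathcal P$ have parameter $\theta$ and satisfy A1. Then $\Sigma=\sum_v\operatorname{Cov}(\tau_0,\tau_v)$ is finite and positive definite, and the following hold.*

*(a) For squares $Q\subseteq Q'$, with $Q$ of side $s$, $\operatorname{Cov}(T_Q,T_{Q'})=s^2\Sigma+O(s)$.*

*(b) If $f$ depends on finitely many sites and $\mu_\delta\in\mathcal P$ has parameter $\theta+\delta$, then as $\delta\to0$,*
$$\mu_\delta(f)=\mu(f)+\Big\langle\delta,\sum_v\operatorname{Cov}(f,\tau_v)\Big\rangle+o(|\delta|).$$

*(c) Let $V$ be a subset of a square $\Lambda$. If $|V|\to\infty$ and only $o(|V|)$ sites of $V$ are adjacent to its complement, then*
$$H(T_\Lambda\mid\sigma_{\Lambda\setminus V})\ge\tfrac12\log\det(2\pi e|V|\Sigma)-o(1).$$

*Proof of Theorem 2.* Write $\Gamma(N)=\frac12\log\det(2\pi eN\Sigma)$.

We begin with the upper bounds. For each window $Q=Q_i$,
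$$I(F,T;\sigma_Q)\le I(F;\sigma_Q)+H(T)-H(T\mid F,\sigma_Q).$$
The window is at distance at least $c\min\{n,m-n\}$ from the frame, so the first term is $o(1)$ by A1 and (4). By (5) and Lemma 2(a), $H(T)\le\Gamma(m^2)+o(1)$. Apply Lemma 2(c) to the interior of $\Lambda_m$ with $Q$ removed. This set has $(1-o(1))(m^2-n^2)$ sites and a boundary of size $O(m)$, so
$$H(T\mid F,\sigma_Q)\ge\Gamma(m^2-n^2)-o(1).$$
Together with (6), this gives the upper bound in (a).

For (b), use (7). Its first term is at most $\max_iI(G;\sigma_{Q_i})\le Ce^{-cn}$, which is $o((n/m)^2)$. The interiors of the cells, with the windows removed, contain at least $cm^2$ sites. By Lemma 2(c), the second term is at most $[\Gamma(m^2)-\Gamma(cm^2)+o(1)]/L=O(1/L)$.

For the converse, we use an argument of Cramér–Rao type. Let $W$ be exact, let $T_Y$ be the type of $Y$, and put $u(x)=\boldsymbol E\{T_Y\mid X=x\}$. The functions $u$ and $T_{\Lambda_n}$ have the same expectation under every source. By Lemma 2(b) and (a),
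$$\sum_v\operatorname{Cov}(u,\tau_v)=\sum_v\operatorname{Cov}(T_{\Lambda_n},\tau_v)=n^2\Sigma+O(n).$$
Let $t=\lceil K\log m\rceil$ and $m'=m+2t$, and let $Z$ be the type of the field on $\Lambda_m^{+t}$. If $K$ is large, then by (3) the patterns not contained in this square contribute $o(1)$ to the left-hand side. Since $Z\to X\to Y$ is a Markov chain,
$$\operatorname{Cov}(T_Y,Z)=\operatorname{Cov}(u,Z)=n^2\Sigma+O(n).\tag{10}$$
Put $\alpha=(n/m')^2$. By C2, Lemma 2(a) and (10),
$$\operatorname{Cov}(T_Y-\alpha Z)=n^2(1-\alpha)\Sigma+O(n).$$
Our hypothesis gives $1-\alpha=(1+o(1))(1-n^2/m^2)$ and $n(1-\alpha)\to\infty$. So (5) yields
$$H(T_Y\mid Z)\le\Gamma\big(n^2(1-n^2/m^2)\big)+o(1).$$
On the other hand, $H(T_Y)\ge\Gamma(n^2)-o(1)$ by C2 and Lemma 2(c). The converse follows from $I(X;Y)\ge H(T_Y)-H(T_Y\mid Z)$. □

### 4.2 The Ising Model Through Its Phase Transition

Let $q=2$, with letters $\pm1$. The Ising ferromagnet has edge weights $e^{\beta\sigma_u\sigma_v}$, $\beta\ge0$, and site weights $e^{h\sigma_v}$. For $h=0$, let $\mu_\beta^+$ and $\mu_\beta^-$ be the limits under plus and minus boundary conditions, and let $\mu_\beta=\frac12(\mu_\beta^++\mu_\beta^-)$. The two limits coincide exactly when $\beta\le\beta_c=\frac12\ln(1+\sqrt2)$.

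**Theorem 3** *Let the source be $\mu_\beta$, with $\beta$ fixed.*

*(a) If $\beta=\beta_c$, then*
$$I_{\min}\ge c\,(n/m)^{1/4}\quad\text{for all }n\le m,$$
$$I^*\le C(n/m)^{1/4}+C(n/m)^2\log m\quad\text{for all }m\ge17n.$$

*(b) If $\log m=o(n)$ and $n\log m=o(m)$, then both $I_{\min}$ and $I^*$ are*
$$\begin{cases}\Theta\big((n/m)^2\big),&\beta<\beta_c,\\ \Theta\big((n/m)^{1/4}\big),&\beta=\beta_c,\\ 1+o(1),&\beta>\beta_c.\end{cases}$$

We use monotonicity in the boundary condition, Griffiths' inequalities [11, Ch. 3], and three further known facts.

**P1** (GHS inequality [12]). When all fields and boundary spins are nonnegative, the covariance of two spins is nonincreasing in each field.

**P2** ([8], [5]). At $\beta_c$, $\mu^+_{B_r}(\sigma_0)\le Cr^{-1/8}$ and $\mu_{\beta_c}(\sigma_0\sigma_v)\le C|v|^{-1/4}$. In a field $0<h\le1$, the infinite-volume mean spin is at least $ch^{1/15}$.

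**P3** ([11], [4]). For $\beta>\beta_c$, the laws $\mu_\beta^\pm$ are ergodic with opposite nonzero mean spins, and $\mu^+_{B_r}(\sigma_0)-\mu_\beta^+(\sigma_0)\le Ce^{-cr}$.

We also need a mixing estimate in ratio form. With $y$ ranging over configurations on $B_n$, define
$$\psi(n,r)=\max_{y,\eta}\Big|\frac{\mu^\eta_{B_r}(y)}{\mu(y)}-1\Big|.$$
Appendix B derives the next lemma from known estimates for the random-cluster model.

**Lemma 3** *For $\mu=\mu_{\beta_c}$ and $r\ge8n$, $\psi(n,r)\le C(n/r)^{1/8}$.*

*Proof of Theorem 3.*

*The critical upper bound.* The second term of (7) is at most $H(T)/L\le C(n/m)^2\log m$. For the first term, let
$$k_i(y)=\frac{\Pr\{\sigma_{Q_i}=y\mid G\}}{\mu(y)}.$$
This depends only on the frame of cell $i$ and has mean one. Bounding divergence by $\chi^2$ distance,
$$I(G;\sigma_{Q_J})\le\frac{\log e}{L^2}\sum_y\mu(y)\sum_{i,j}\operatorname{Cov}\big(k_i(y),k_j(y)\big).$$

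For $i\ne j$, put $r=\lfloor|v_i-v_j|/2\rfloor\ge8n$, and condition on the sites outside the interiors of $v_i+B_r$ and $v_j+B_r$. Then $k_i(y)$ and $k_j(y)$ are independent, and each has conditional mean within $\psi(n,r)$ of one. So their covariance is at most $\psi(n,r)^2$. For $i=j$, it is at most $\psi(n,8n)^2$.

At most $8l$ cells lie $l$ grid steps from a given cell. Lemma 3 therefore gives
$$I(G;\sigma_{Q_J})\le\frac CL\Big(1+\sum_{l\le\sqrt L}l\cdot l^{-1/4}\Big)\le CL^{-1/8}\le C(n/m)^{1/4}.$$

*A lower bound for $\beta\le\beta_c$.* Let $W$ be exact. Let $M$ be the sum of the spins of $Y$, let $V_n$ be its variance under $\mu_\beta$, and let $\bar M(x)=\boldsymbol E\{M\mid X=x\}$. By C2, P1 and symmetry, $\boldsymbol Ee^{tM}\le e^{t^2V_n/2}$ for all real $t$. The variational formula for divergence gives $D(W(\cdot|x)\,\|\,\mu_\beta)\ge\bar M(x)^2/(2V_n)$. Averaging over $x$,
$$I(X;Y)\ge\frac{\mu_\beta(\bar M^2)}{2V_n}.\tag{11}$$

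*The critical lower bound.* We use the two-point argument of Hammersley, Chapman and Robbins. Let $\mu=\mu_{\beta_c}$, and let $\nu$ be the source at $\beta_c$ with field $h=m^{-15/8}$. We claim that, with $x$ ranging over training images,
$$\sum_x\frac{\nu(x)^2}{\mu(x)}\le C.\tag{12}$$
Let $B=B_{8m}$, and let $N$ be the sum of its interior spins. On $B$, the law $\nu$ is a mixture of the laws $\nu_B^\eta\propto e^{hN}\mu_B^\eta$. By Lemma 3, $\mu_B^\eta(x)\le C\mu(x)$. Convexity and data processing for $\chi^2$ distance then give
$$\sum_x\frac{\nu(x)^2}{\mu(x)}\le C\max_\eta\frac{\mu_B^\eta(e^{2hN})}{\mu_B^\eta(e^{hN})^2}.$$

Let $a$ and $w$ be the mean and variance of $N$ under $\mu_B^+$. Summing the first bound of P2 over sites gives $a\le Cm^{15/8}$. By P1 and Griffiths' inequality,
$$w\le\sum_{u,v\in B}\mu(\sigma_u\sigma_v)\le Cm^{15/4}.$$
Monotonicity and P1 give $\mu_B^\eta(e^{2hN})\le e^{2ha+2h^2w}\le C$. Jensen's inequality and monotonicity give $\mu_B^\eta(e^{hN})\ge e^{-ha}\ge c$. This proves (12).

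Exactness for $\nu$ and P2 imply $\nu(\bar M)=n^2\nu(\sigma_0)\ge cn^2m^{-1/8}$. By (12) and the Cauchy–Schwarz inequality, $\mu(\bar M^2)\ge cn^4m^{-1/4}$. Since $V_n\le Cn^{15/4}$ by P2, (11) yields $I(X;Y)\ge c(n/m)^{1/4}$. This completes (a), and the critical case of (b) follows.

*The case $\beta<\beta_c$.* Here A1 holds, so Theorem 2(b) gives the upper bound. The sum $M$ is an affine function of one coordinate of $T_Y$, and the corresponding coordinate of $Z$ has variance $O(m^2)$. By (10) and the Cauchy–Schwarz inequality, $\mu_\beta(\bar M^2)\ge cn^4/m^2$. Since $V_n\le Cn^2$, (11) gives the lower bound.

*The case $\beta>\beta_c$.* Let $\xi$ be the fair sign that selects $\mu_\beta^+$ or $\mu_\beta^-$. An exact channel is exact for both laws. By P3, the majority spins of $X$ and of $Y$ both equal $\xi$ with probability tending to one. Fano's inequality gives $I(X;Y)\ge1-o(1)$.

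For the upper bound, the second term of (7) is $o(1)$, and the first is at most $1+\max_iI(G;\sigma_{Q_i}\mid\xi)$. Under $\mu_\beta^+$, couple the conditional law of a cell given $G$ monotonically with its law under the plus boundary condition. By P3, the two samples disagree somewhere on $Q_i$ with probability at most $Cn^2e^{-cn}$, averaged over $G$. The conditional law of $\sigma_{Q_i}$ is thus, on average, within twice this distance of its marginal. The minus phase is symmetric, so (4) gives $I(G;\sigma_{Q_i}\mid\xi)=o(1)$. □

## 5 An Efficient Simulation Scheme

The simulator $W^*$ draws uniformly from a set that may be hard to enumerate. We now replace this draw by local shuffles. Color the interior of $\Lambda_m$ as a checkerboard. One *round* consists of three steps:

1. Choose one of the two colors at random.
2. Group the sites of that color by the ordered list of letters at their four neighbors.
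3. Permute the letters within each group uniformly at random.

The scheme performs $\lceil\log^2m\rceil$ rounds on $X$ and outputs the window $Q_J$. It estimates no parameter. For fixed $q$, it uses $O(m^2\log^2m)$ elementary operations and draws of random integers. It may be viewed as neighborhood matching [10] without replacement. Exchanges that preserve sufficient statistics were used for exact tests by Besag and Clifford [2].

For a law $\nu$ with frame $\eta$, let $D_b(\nu\|\mu_Q^\eta)$ be the conditional divergence of color $b\in\{0,1\}$ given the other color. We use the following assumption.

**A2.** *There is a constant $K\ge1$ such that, for all $Q$, $\eta$ and $\nu$,*
$$D(\nu\|\mu_Q^\eta)\le K\big[D_0(\nu\|\mu_Q^\eta)+D_1(\nu\|\mu_Q^\eta)\big].$$

Caputo and Parisi [6] proved that strong spatial mixing implies this inequality. In particular, it holds for all small $\theta$.

**Theorem 4** *The scheme is exact on all of $\mathcal P$. If $\mu$ satisfies A2, then $I(X;Y)\le I^*+O(\log m)$, uniformly in $n\le m$.*

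*Proof.* In a given round, let $N$ be the table that counts each letter in each group. The round draws uniformly among the images with the same frame, the same letters on the other color, and the same $N$. All these images have the same type. Hence the round preserves every source, and the scheme is exact.

Let $Z_k$ be the image after $k$ rounds, let $Z_k^b$ be its part of color $b$, and let $I_k=I(X;Z_k\mid F)$. If the next round shuffles color $b$, its result depends on the past only through $(F,Z_k^{1-b},N)$. Its mutual information with $X$ given $F$ is therefore at most
$$I(X;Z_k^{1-b}\mid F)+H(N)\le I_k-I(X;Z_k^b\mid Z_k^{1-b},F)+q^5\log(m^2+1).$$
Apply A2 to the law of $Z_k$ given $X$, and average. This shows that the two subtracted terms, for $b=0,1$, sum to at least $I_k/K$. By convexity,
$$I_{k+1}\le\Big(1-\frac1{2K}\Big)I_k+q^5\log(m^2+1).$$
Since $I_0\le m^2\log q$, we get $I_k=O(\log m)$ for $k=\lceil\log^2m\rceil$. Finally, $(F,Y)$ has the same law as under $W^*$, so
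$$I(X;Y)=I(F;Y)+I(X;Y\mid F)\le I^*+I_k.\qquad\square$$

## Appendix A

*Proof of Lemma 2.* By (3), covariances of patterns decay exponentially, so $\Sigma$ is finite. Take a pattern in $Q$ at distance $j$ from $\partial Q$. Its covariance with $T_{Q'}$ differs from the corresponding sum over the whole plane by $O(e^{-cj})$. Summing over the patterns in $Q$ proves (a).

For (b), let $r=\lceil\log^2(1/|\delta|)\rceil$. On $B_r$, the law $\mu_\delta$ is a mixture over $\eta$ of the laws (1) with parameter $\theta+\delta$. By Taylor's theorem, the mean of $f$ under each of them is
$$\mu^\eta_{B_r}(f)+\big\langle\delta,\operatorname{Cov}_{\mu^\eta_{B_r}}(f,T_{B_r})\big\rangle+O(|\delta|^2r^4).$$
By (3), the first term is $\mu(f)+o(|\delta|)$. Also by (3), the covariance of $f$ with a pattern at $v$ is $O(e^{-c|v|})$ uniformly in $r$ and $\eta$, and it converges uniformly in $\eta$ to its value under $\mu$. Dominated convergence gives (b).

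For (c), we condition on a grid, as in the method of Dobrushin and Tirozzi [7]. Let $R$ be a square of side $\ell\ge6$. Let $\rho_\eta$ be the law of $T_R$ under $\mu_R^\eta$, and $C_\eta$ its covariance matrix.

Set all interior letters of $R$ to zero, and then insert one nonzero letter, or two adjacent ones, away from the frame. The resulting changes of $T_R$ generate $\mathbb Z^d$. Hence $C_\eta$ is positive definite, and the characteristic function of $\rho_\eta$ has modulus less than one on $[-\pi,\pi]^d\setminus\{0\}$. As there are finitely many $\eta$, for some $c_\ell>0$,
$$|\hat\rho_\eta(z)|\le e^{-c_\ell|z|^2}\quad\text{on }[-\pi,\pi]^d.\tag{A.1}$$

Suppose that $\Lambda$ contains $N$ disjoint translates of $R$, and condition on all sites outside their interiors. Up to a constant, $T_\Lambda$ is then a sum of $N$ independent vectors with laws among the $\rho_\eta$. Taking $\ell=6$ gives $\operatorname{Cov}(T_{\Lambda_s})\succeq cs^2\mathrm{Id}$ for large $s$. By (a), $\Sigma$ is positive definite.

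Next, for every $\varepsilon>0$ and all large $\ell$,
$$C_\eta\succeq(1-\varepsilon)\ell^2\Sigma\quad\text{for every }\eta.\tag{A.2}$$
To see this, let $t=\lceil\log^2\ell\rceil$, define $R'$ by $(R')^{+t}=R$, and write $T_R=T'+T''$ with $T'=T_{R'}$. Consider one pattern in $R'$ and another in $R$. If they are within distance $t/3$, apply (3) to a small square containing both. Otherwise, (3) bounds their covariance directly. In either case, their covariances under $\mu_R^\eta$ and under $\mu$ differ by $o(\ell^{-4})$.

By (a), it follows that under $\mu_R^\eta$ we have $\operatorname{Cov}(T')=\ell^2\Sigma+o(\ell^2)$ and $\operatorname{Cov}(T',T'')=O(\ell)$. Since $\operatorname{Cov}(T'')\succeq0$, (A.2) follows.

Fix such an $\ell$. The set $V$ contains $N=(1-o(1))|V|/\ell^2$ disjoint translates of $R$. Take any sequence of configurations outside their interiors. Let $p_N$ be the conditional law of $T_\Lambda$, with mean $a_N$ and covariance $C_N$. Pass to a subsequence on which $C_N/N\to C_\infty$, and let $\gamma$ be the centered Gaussian density with covariance $C_\infty$. Fourier inversion, with (A.1) as the dominating bound, gives the local limit theorem
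$$\sup_z\big|N^{d/2}p_N(z)-\gamma\big((z-a_N)/\sqrt N\big)\big|\to0.$$
Thus $-\log[N^{d/2}p_N(T_\Lambda)]$ is bounded below, and converges in law to $-\log\gamma(\Xi)$, where $\Xi$ has density $\gamma$. By Fatou's lemma and (A.2),
$$\liminf\Big[H(p_N)-\frac d2\log N\Big]\ge\frac12\log\det\big(2\pi e(1-\varepsilon)\ell^2\Sigma\big).$$
The configurations were arbitrary, so the bound is uniform in them. Since additional conditioning only lowers entropy, (c) follows on letting $\varepsilon\to0$. □

## Appendix B

*Proof of Lemma 3.* We use the Edwards–Sokal coupling with the critical random-cluster model of cluster weight 2, and the FKG inequality for that model [13]. Let $\phi_r$ be its wired measure on $B_r$. The following are the standard crossing, mixing and one-arm estimates ([8]; see also [9, Sec. 2] for mixing and quasi-multiplicativity). They hold for $s\ge1$ and $r\ge2s$.

**R1.** Under any boundary condition on the annulus between $\partial B_s$ and $\partial B_{2s}$, the probability that no open path crosses it is at least $c$.

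**R2.** If $E$ depends on edges in $B_s$ and $E'$ on edges outside $B_{2s}$, then $c\,\phi_r(E)\phi_r(E')\le\phi_r(E\cap E')\le C\phi_r(E)\phi_r(E')$.

**R3.** The probability under $\phi_r$ of an open path from $B_s$ to $\partial B_r$ is at most $C(s/r)^{1/8}$.

We first show that
$$\mu^\eta_{B_{8n}}(y)\le C\mu(y)\quad\text{for all }\eta\text{ and all }y\text{ on }B_n.\tag{B.1}$$
Let $Z(y,\eta)$ be the partition function of the annulus between $\partial B_n$ and $\partial B_{8n}$ with these boundary spins. Then $\mu^\eta_{B_{8n}}(y)\propto w(y)Z(y,\eta)$, where $w(y)$ is the weight of the edges of $B_n$. It suffices to show that $Z(y,\eta)$ is within constant factors of a product of a function of $y$ and a function of $\eta$. In that case the laws $\mu^\eta_{B_{8n}}$ on $B_n$ are within constant factors of one another, and $\mu$ is a mixture of them.

Let $O$ be the event that all edges of $B_n$ are open, and let $\phi=\phi_{8n}(\cdot\mid O)$. In what follows, paths use only edges of the annulus. Let $\mathcal C$ be the event that no open path joins two boundary sites of opposite spin. By the random-cluster expansion, $Z(y,\eta)$ equals $\phi(\mathcal C)$ times a number independent of $(y,\eta)$, up to a factor of 2. This factor accounts for whether the two boundaries form one cluster or two.

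Let $\mathcal D_1$ be the event that no open path joins $\partial B_n$ to $\partial B_{2n}$. Define $\mathcal D_2$ likewise for $\partial B_{4n}$ and $\partial B_{8n}$. All three events are decreasing, so FKG and R1 give
$$c\,\phi(\mathcal C)\le\phi(\mathcal C\cap\mathcal D_1\cap\mathcal D_2)\le\phi(\mathcal C).$$
The middle event is $E_y\cap E_\eta$. Here $E_y$ requires $\mathcal D_1$ and forbids open paths between opposite spins of the inner boundary, and $E_\eta$ is its analogue for the outer boundary. The event $E_y\cap O$ depends on edges in $B_{2n}$, and $E_\eta$ on edges outside $B_{4n}$. By R2, $\phi(E_y\cap E_\eta)$ is within constant factors of $\phi(E_y)\phi_{8n}(E_\eta)$. This proves (B.1).

Now let $r\ge16n$. The edge configuration associated with $\mu^\eta_{B_r}$ has law $\phi_r$ conditioned on a decreasing event, namely that opposite spins of $\eta$ are not connected. Couple it with an unconditioned sample of $\phi_r$, by revealing one at a time the edges that touch the boundary cluster of the unconditioned sample. By FKG and monotonicity, the conditioned sample can be kept below the unconditioned one at every step.

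When the exploration stops, all edges leaving that cluster are closed in both samples, and the conditioning event is decided. On the remaining sites, both samples have the same free law, so their spins can be chosen equal there. By R3, the marginals of $\mu^\eta_{B_r}$ and $\mu^+_{B_r}$ on $B_{8n}$ are within $C(n/r)^{1/8}$. Averaging over $\eta$ and using the triangle inequality, the same holds for $\mu^\eta_{B_r}$ and $\mu$.

Finally, let $k(y)=\Pr\{\sigma_{B_n}=y\mid\sigma_{\partial B_{8n}}\}/\mu(y)$. By (B.1), it takes values in $[0,C]$. Its mean is 1 under $\mu$, and is $\mu^\eta_{B_r}(y)/\mu(y)$ under $\mu^\eta_{B_r}$. Hence $\psi(n,r)\le C(n/r)^{1/8}$ for $r\ge16n$. For $8n\le r<16n$, the claim follows from the bound on $k(y)$ alone. □
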